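\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Real}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\textsc{Necessary and sufficient conditions for entropy convergence of the $k^{th}$ largest eigenvalue}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.3in}

\noindent{\bf Abstract:} Let $\lambda_k$ be the $k^{th}$ largest eigenvalue of an $n\times n$ real symmetric matrix whose entries on and above the diagonal are independent copies of $X/\sqrt n$. We assume that $X$ has mean zero, variance one, and a density which has finite entropy and is bounded away from zero on some interval. For every fixed $k\geq1$ we determine exactly when $n^{2/3}(\lambda_k-2)$ approaches its Tracy--Widom limit in three strong senses. Convergence in total variation holds iff $P(|X|>x)=o(x^{-4})$. Convergence in distribution together with convergence of the Shannon entropy holds iff $P(|X|>x)=o(x^{-4}(\log x)^{-1/k})$. The relative entropy tends to zero iff $P(|X|>x)=o(x^{-4-2/k})$. Thus the three modes of convergence are different, and the two entropic ones depend on the rank $k$.

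\vspace{0.15in}\noindent{\bf Keywords:} Entropy convergence, Relative entropy, $k^{th}$ extreme, Wigner matrix, Tracy--Widom law.

\vspace{0.15in}\noindent{\bf MSC 2020 classification:} 60B20, 60G70, 94A17

\section{Introduction}

For probability density functions (pdfs) $p$ and $q$ on $\Real$, the Shannon entropy and the relative entropy are
\[
h(p)=-\int p\log p,\qquad D(p\|q)=\int p\log(p/q).
\]
Barron (1986) proved that for normalized sums of iid random variables (rvs) with finite variance and finite entropy, the central limit theorem holds in total variation, in entropy and in relative entropy, with no further condition on the tails.

The same question arises for extremes. For iid samples, the densities of maxima were treated by de Haan and Resnick (1982), their entropy by Ravi and Saeb (2014), and their relative entropy by Johnson (2020). Cardone et al.\ (2022) considered central order statistics. Saeb (2024) sought necessary and sufficient conditions for entropy convergence of the $k^{th}$ extreme, and worked with parent densities that are nonincreasing and have finite entropy. These hypotheses do not involve $k$.

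We take up this problem for the basic model of strongly dependent extremes. Let $X$ be a rv with pdf $f$. Throughout we assume that
\begin{equation}\label{hyp}
EX=0,\quad EX^2=1,\quad h(f)>-\infty,\quad f\geq c_0>0\ \text{ on some interval}.
\end{equation}
The last condition holds if $f$ is continuous and positive at one point, or monotone and positive on an interval. Let $F$ be the distribution function of $|X|$, and $\bar F(x)=P(|X|>x)$. Let $X_{ij}=X_{ji}$, $1\le i\le j\le n$, be iid copies of $X$, and let $H=n^{-1/2}(X_{ij})$. For a symmetric matrix $A$ write $\lambda_1(A)\ge\dots\ge\lambda_n(A)$ for its eigenvalues and $w_j(A)=n^{2/3}(\lambda_j(A)-2)$. For fixed $k\geq1$ the normalized $k^{th}$ extreme is
\[
W_n=w_k(H),\qquad\text{with pdf } g_n^{(k)}.
\]
For the Gaussian orthogonal ensemble (GOE) the corresponding rv $\widetilde W_n$, with pdf $\tilde g_n$, converges in distribution to a rv $W^{(k)}$ with pdf $g^{(k)}$. This is the $k^{th}$ Tracy--Widom law (Tracy and Widom 1996).

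The limit is universal. After work of Soshnikov (1999), Erd\H os et al.\ (2012) and others, Lee and Yin (2014) showed that the largest eigenvalues of $H$ converge jointly in distribution to the GOE limit iff
\begin{equation}\label{LY}
\lim_{x\to\infty}x^4\bar F(x)=0 .
\end{equation}
Rates for the distribution function of $\lambda_1$ are given by Schnelli and Xu (2022). Results on distribution functions do not control densities. For the Gaussian ensembles, Baslingker et al.\ (2024) deduce convergence of the densities from log-concavity of the joint eigenvalue density, a tool which is not available for general $f$. Maltsev and Schlein (2011) bound the density of states in the bulk when the entries are smooth.

In this article we show, under (\ref{hyp}), that (\ref{LY}) is also the exact condition for $g_n^{(k)}\to g^{(k)}$ in $L^1$, but that it does not give entropy convergence. Given (\ref{LY}), the entropies converge to $h(g^{(k)})$ iff $x^4(\log x)^{1/k}\bar F(x)\to0$. The relative entropy tends to zero iff $x^{4+2/k}\bar F(x)\to0$. We know of no earlier necessary and sufficient condition for either property. We do not know whether the last assumption in (\ref{hyp}) can be removed.

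The thresholds have a simple origin. To push $\lambda_k$ away from $2$ one needs $k$ entries $X_{ij}$ of order $\sqrt n$, which has probability about $(n^2\bar F(\sqrt n))^k$. This event is weighted by $\log n$ in the entropy and by $n$ in the relative entropy. The main work is to bound $g_n^{(k)}$ at all scales. This must be done also when there are between $1$ and $k-1$ large entries, since that event can be much more likely than $1/\log n$. For $k\ge2$, moreover, $\lambda_k$ is not a convex function of $H$. We integrate by parts in the direction of the imaginary part of the resolvent. This moves all nearby eigenvalues together, so no estimate on eigenvalue gaps is needed.

Three devices are borrowed. Splitting off a smooth component in order to integrate by parts is used, for example, by Bally and Caramellino (2016). The net argument in Lemma \ref{Omega} is of the type used by Rudelson and Vershynin (2008). The truncation in Lemma \ref{structure} and the case $k=1$ of Lemma \ref{outlier} follow Lee and Yin (2014).

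Section 2 states the results and Section 3 proves them. The appendix lists the cited theorems and proves three auxiliary lemmata.

We write $g_n$, $g$, $\lambda_k$ for $g_n^{(k)}$, $g^{(k)}$, $\lambda_k(H)$. Since $H$ has a density, $\lambda_k$ has a density and is almost surely simple; $v$ denotes its unit eigenvector. The letters $c,C$ denote positive constants depending only on $f$ and $k$, and $n$ is always large. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm, and $|B|$ for the Lebesgue measure of $B\subset\Real$ or the cardinality of an index set.

\section{Main Results}

By (\ref{hyp}) there are $x_0\in\Real$, $r>0$ and $\rho\in(0,1)$ such that, for $i<j$, we may write
\[
X_{ij}=\beta_{ij}(x_0+rU_{ij})+(1-\beta_{ij})Z_{ij}.
\]
Here $\beta_{ij}$ is Bernoulli$(\rho)$, $U_{ij}$ is uniform on $[-1,1]$, and all the $\beta_{ij},U_{ij},Z_{ij},X_{ii}$ are independent. Put $\tau_{ij}=\tau_{ji}=\beta_{ij}(1-U_{ij}^2)/2$ and $\tau_{ii}=0$. Let $\bar\tau=E\tau_{12}$ and let $T$ be the matrix $(\tau_{ij}-\bar\tau)$. For $u\in\Real$ and $\eta>0$ set
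\[
\theta_{u,\eta}(x)=\frac{\eta^2}{(x-u)^2+\eta^2}.
\]
The first lemma says that the law of $\lambda_k$ is regular on any scale $\eta$ which contains few eigenvalues. Neither it nor the second lemma needs (\ref{LY}).

\begin{lem}\label{ibp}
Let $0<\eta\le n^{-1/2}$ and $1\le K\le n^{1/10}$.
\begin{itemize}
\item[(i)] For every $u$ there is a rv $\Gamma\in[0,1]$ such that, for all bounded integrable Borel functions $\psi$,
\begin{equation}\label{ibp1}
|E\,\Gamma\psi(\lambda_k)|\le \frac{CK}{\eta}\sup_x\Big|\int_{-\infty}^x\psi\Big|+Cn^{-3/4}E\big(\|T\|\,|\psi(\lambda_k)|\big).
\end{equation}
Moreover $\Gamma=\theta_{u,\eta}(\lambda_k)$ whenever $Q=\theta_{u,\eta}(H)$ satisfies $\tr Q\le K$ and $\max_iQ_{ii}\le n^{-3/4}$.
\item[(ii)] Let $\cE$ be an event on which $\|H\|\le K$ and $\tr\theta_{u,\eta}(H)\le K$ for all $u\ge u_0$. Then for every Borel set $B\subset[u_0-\eta,\infty)$,
\[
P(\lambda_k\in B,\ \cE)\le CK^5\big(|B|/\eta+n^{-1/4}\big).
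\]
\end{itemize}
\end{lem}

\begin{lem}\label{crude}
$\lim_{n\to\infty}E\log_+\big(n^{-6}g_n(W_n)\big)=0$. In particular $h(g_n)$ is finite for large $n$.
\end{lem}

Call an entry $X_{ij}$, $i\le j$, \emph{large} if $|X_{ij}|>\sqrt n/100$. Let $\nu$ be the number of large entries, and put
\[
L=\frac2{\sqrt n}\sum_{\text{large}}|X_{ij}|,\qquad
\varepsilon_n=\sup_{x\ge\sqrt n/100}x^4\bar F(x),\qquad q_n=P(\lambda_k\ge5).
\]

\begin{lem}\label{structure}
Suppose (\ref{LY}) holds. Let $M=\exp\{C_0(\log\log n)^2\}$ with $C_0$ a sufficiently large constant, and let $\eta_0=Mn^{-2/3}$. On an extension of the probability space there is a rv $W_n'$ with
\begin{equation}\label{kolm}
\sup_x|P(W_n'\le x)-P(\widetilde W_n\le x)|\le n^{-c_1}\quad\text{for some }c_1\in(0,1/5],
\end{equation}
and an event $\cG$ with $P(\cG^c)\le n^{-30}$, on which the following hold.
\begin{itemize}
\item[(a)] $\|H\|\le3+L$ and $W_n\ge-M$. If $\nu<k$ then $W_n\le M$.
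\item[(b)] $\tr\theta_{u,\eta_0}(H)\le M^3$ for all $u\ge2$, and $\tr\theta_{u,n^{-1/2}}(H)\le M^3$ for all $u\ge4$.
\item[(c)] If $\nu=0$ then $|W_n-W_n'|\le n^{-1/5}$ and $\max_i\theta_{2,\eta_0}(H)_{ii}\le n^{-3/4}$.
\end{itemize}
\end{lem}

Note that $M$ grows faster than every power of $\log n$ and more slowly than every power of $n$. The next two lemmata are quantitative forms of the main theorem.

\begin{lem}\label{tv}
If (\ref{LY}) holds then $\int|g_n-\tilde g_n|\le C(\varepsilon_n+n^{-c})$.
\end{lem}

\begin{lem}\label{ent}
If (\ref{LY}) holds then, with $r_n=C\varepsilon_n(\log\log n)^2+o(1)$,
\[
\tfrac1{12}\,q_n\log n-r_n\ \le\ h(g_n)-h(g)\ \le\ C\varepsilon_n^k\log n+r_n .
\]
\end{lem}

\begin{thm}\label{main}
Suppose $X$ satisfies (\ref{hyp}), and fix $k\ge1$.
\begin{itemize}
\item[(i)] $\int|g_n^{(k)}-g^{(k)}|\to0$ iff $W_n\to W^{(k)}$ in distribution, iff
\[\lim_{x\to\infty}x^4\bar F(x)=0.\]
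\item[(ii)] $W_n\to W^{(k)}$ in distribution and $h(g_n^{(k)})\to h(g^{(k)})$ iff
\[\lim_{x\to\infty}x^4(\log x)^{1/k}\bar F(x)=0.\]
\item[(iii)] $D(g_n^{(k)}\|g^{(k)})\to0$ iff
\[\lim_{x\to\infty}x^{4+2/k}\bar F(x)=0.\]
\end{itemize}
\end{thm}

\begin{rem}
Assume (\ref{hyp}). If $F$ is in the max domain of attraction of the Gumbel law or of a Weibull law, then $X$ has all moments, and all three convergences hold for every $k$. Suppose $F$ is in the domain of the Fr\'echet law $\Phi_\alpha$ with $\alpha>4$. Then the entropy converges for every $k$. The relative entropy tends to $0$ for $k>2/(\alpha-4)$. It tends to $\infty$ for $k<2/(\alpha-4)$, by (\ref{Dlow}) and Lemma \ref{outlier}.
\end{rem}

\begin{rem}
Assume (\ref{hyp}) and $\bar F(x)\sim x^{-4}(\log x)^{-\gamma}$ with $\gamma>0$. Then every $g_n^{(k)}$ converges in $L^1$. The entropy converges to $h(g^{(k)})$ exactly for $k>1/\gamma$. It tends to $\infty$ for $k<1/\gamma$, by Lemmata \ref{ent} and \ref{outlier}. A finite fourth moment is not sufficient for any $k$: place mass proportional to $j^{-2}x_j^{-4}$ uniformly on $\pm[x_j,x_j+1]$, where $x_j=\exp(e^j)$.
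\end{rem}

\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{ibp}}]
\textbf{Case (i).} Let $G=(H-u-\mathrm i\eta)^{-1}$, so that $Q=\eta\operatorname{Im}G=\eta^2GG^*$. Fix a smooth $\omega:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
\[
\chi=\omega(\tr Q/K),\qquad d_i=\omega(n^{3/4}Q_{ii}),\qquad a_{ij}=\chi d_id_jQ_{ij},\qquad\Gamma=\sum_{i,j}a_{ij}v_iv_j .
\]
As quadratic forms, $\theta_{u,\eta}(\lambda_k)vv^\top\le Q\le 1$. Hence
\begin{equation}\label{Gam}
\chi\,\theta_{u,\eta}(\lambda_k)\Big(\sum_id_iv_i^2\Big)^2\le\Gamma\le1 .
\end{equation}
Also $\Gamma=\theta_{u,\eta}(\lambda_k)$ if $\chi$ and all the $d_i$ equal $1$.

Put $\Gamma'=\sum_{i,j}\tau_{ij}a_{ij}v_iv_j$. The matrix $(a_{ij})$ is positive semidefinite, so it equals $\sum_sy_sy_s^\top$ for some vectors $y_s$. Its diagonal entries are at most $2n^{-3/4}$. Applying the quadratic form of $T$ to the vectors $(v_iy_s(i))_i$ and summing over $s$ gives
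\begin{equation}\label{schur}
|\Gamma'-\bar\tau\Gamma|\le\|T\|\sum_iv_i^2a_{ii}\le2n^{-3/4}\|T\|.
\end{equation}

Let $e,e'$ range over the pairs $i<j$. Write $\partial_e=\partial/\partial U_e$ and $\delta_eb=\beta_eU_eb-\tau_e\partial_eb$. Since $\tau_e$ vanishes at $U_e=\pm1$ and $\partial_e\tau_e=-\beta_eU_e$, we have
\begin{equation}\label{parts}
E\big((\delta_eb)\,b'\big)=E\big(\tau_e\,b\,\partial_eb'\big)
\end{equation}
for bounded $b,b'$ which are uniformly Lipschitz in $U_e$. The $a_e$ are smooth with bounded derivatives, and $\lambda_k$ is Lipschitz with $\partial_{ij}\lambda_k=2r\beta_{ij}v_iv_j/\sqrt n$ almost surely. Let $\Delta=\sum_e\delta_ea_e$. For bounded $\phi\in C^1$ with bounded derivative, (\ref{parts}) gives
\begin{equation}\label{dual}
E\,\Delta\phi(\lambda_k)=\frac r{\sqrt n}\,E\,\Gamma'\phi'(\lambda_k).
\end{equation}
Next, $\partial_e\Delta=\beta_ea_e+\beta_eU_e\partial_ea_e+\sum_{e'}\delta_{e'}\partial_ea_{e'}$. We use (\ref{parts}) twice. The terms $\tau_eU_ea_e\partial_ea_e$ cancel, and we obtain
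\begin{equation}\label{div}
E\Delta^2=\sum_eE\,\tau_ea_e^2+\sum_{e,e'}E\,\tau_e\tau_{e'}\,\partial_{e'}a_e\,\partial_ea_{e'}
\le\sum_eE\big(a_e^2+|\nabla a_e|^2\big),
\end{equation}
where $|\nabla b|^2=\sum_e(\partial_eb)^2$.

We have $\partial_{pq}G_{ij}=-r\beta_{pq}n^{-1/2}(G_{ip}G_{qj}+G_{iq}G_{pj})$ and $\sum_p|G_{ip}|^2=Q_{ii}/\eta^2$. Therefore
\[
|\nabla Q_{ij}|^2\le\frac{C\,Q_{ii}Q_{jj}}{n\eta^2},\qquad|\nabla\tr Q|\le\frac{C\tr Q}{\sqrt n\,\eta}.
\]
Since $x\omega'(x)$ is bounded, $|\nabla\chi|$ and $|\nabla d_i|$ are at most $C/(\sqrt n\,\eta)$. Together with $Q_{ij}^2\le Q_{ii}Q_{jj}$ and $n\eta^2\le1$ this yields
\[
a_{ij}^2+|\nabla a_{ij}|^2\le\frac{C\,Q_{ii}Q_{jj}}{n\eta^2}\,1_{\{\tr Q\le2K\}}.
\]
By (\ref{div}), $E\Delta^2\le CK^2/(n\eta^2)$. Now (\ref{dual}) and (\ref{schur}), with $\phi(x)=\int_{-\infty}^x\psi$, prove (\ref{ibp1}) for continuous $\psi$. The general case follows by mollifying $\psi$, because $\lambda_k$ has a density.

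\textbf{Case (ii).} First let $B\subset[u-\eta,u+\eta)$ with $u\ge u_0$, so that $\theta_{u,\eta}\ge1/2$ on $B$. On $\cE$ we have $\chi=1$, and $d_i=1$ for all but at most $Kn^{3/4}\le\lfloor n^{9/10}\rfloor$ indices. Let $\Omega$ be the event of Lemma \ref{Omega}. That lemma and (\ref{Gam}) show that $\Gamma\ge cK^{-4}$ on $\cE\cap\Omega\cap\{\lambda_k\in B\}$. Taking $\psi=1_B$ in (\ref{ibp1}),
\[
P(\lambda_k\in B,\ \cE\cap\Omega)\le CK^4\Big(K|B|/\eta+n^{-3/4}E\big(\|T\|;\lambda_k\in B\big)\Big).
\]
For general $B$, add these bounds over the disjoint windows with centres $u=u_0+2j\eta$, $j\ge0$. Then use $E\|T\|\le C\sqrt n$ and $P(\Omega^c)\le n^{-3}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{crude}}]
Let $p$ be the pdf of $\lambda_k$, so that $g_n(W_n)\le p(\lambda_k)$. Fix all entries except $X_{ij}=x$, where $i\le j$. The function $\det(H-y)$ is a polynomial of degree at most two in $x$, and it vanishes identically for at most $n$ values of $y$. Thus the Lipschitz map $x\mapsto\lambda_k$ takes every other value at most twice. Its derivative has modulus at least $|v_iv_j|/\sqrt n$, so the area formula gives $\int p(\lambda_k)|v_iv_j|\,dx\le2\sqrt n$. Consequently
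\[
N=p(\lambda_k)\Big(\sum_{i<j}\beta_{ij}|v_iv_j|+\sum_i\frac{v_i^2}{f(X_{ii})}\Big)\qquad\text{satisfies}\qquad EN\le Cn^{5/2}.
\]
We always have $p(\lambda_k)\le N\max_if(X_{ii})$.

On the event $\Omega$ of Lemma \ref{Omega}, let $A$ index the $m=\lfloor n^{9/10}\rfloor$ largest $|v_i|$. Then $v_i^2\ge cn^{-1}(1+\|H\|)^{-2}$ for $i\in A$. Also $\sum_{i,j\in A}\tau_{ij}\ge\bar\tau m^2-m\|T\|>0$, so $\beta_{ij}=1$ for some pair in $A$. Hence $p(\lambda_k)\le CnN(1+\|H\|)^2$ on $\Omega$. Altogether,
\[
\log_+\frac{p(\lambda_k)}{n^6}\le\frac N{n^3}+\frac{C(1+\|H\|)^2}{n^2}+1_{\Omega^c}\sum_i\log_+f(X_{ii}).
\]
Here $E\|H\|^2\le E\|H\|_{HS}^2=n$. The event $\Omega$ is independent of the diagonal, and $E\log_+f(X)<\infty$ by (\ref{hyp}). So all three expectations tend to $0$. This gives $h(g_n)>-\infty$, and $h(g_n)<\infty$ because $EW_n^2<\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{structure}}]
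\textbf{Part I: truncation.} Call a pair $i\le j$ \emph{marked} if $|X_{ij}|>n^{0.49}$. For an unmarked pair let $Y_{ij}=X_{ij}$. For a marked pair let $Y_{ij}$ be an independent draw from the law of $X$ given $|X|\le n^{0.49}$. The $Y_{ij}$ are iid and independent of the marks. By (\ref{LY}), a pair is marked with probability at most $n^{-1.96}$, and the mean $\mu$ and variance $\sigma^2$ of $Y_{ij}$ satisfy
\[
|\mu|\le Cn^{-1.47},\qquad|\sigma^2-1|\le Cn^{-0.98}.
\]
Also $E|Y_{ij}|^3\le C$ and $EY_{ij}^4\le C\log n$. So Theorem \ref{LeeYin} applies to $H'=n^{-1/2}((Y_{ij}-\mu)/\sigma)$. Put $W_n'=w_k(H')$. Since the $\tilde g_n$ are uniformly bounded (Lemma \ref{limit}), Theorem \ref{LeeYin}(iv) gives (\ref{kolm}).

Let $z=2+\mathrm i\eta_0$, $\theta=\theta_{2,\eta_0}$ and $G=(H'-z)^{-1}$, and let $e_i$ denote the coordinate vectors. We work on the event of probability at least $1-n^{-40}$ where Theorem \ref{LeeYin}(i)--(iii) hold. There $\|H'\|\le2+o(1)$ and
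\[
-Cj^{2/3}-\varphi^C\le w_j(H')\le-c(j-1)^{2/3}+\varphi^C,\qquad\varphi=e^{(\log\log n)^2}.
\]
For $C_0$ large it follows that
\begin{gather}
|w_j(H')|\le M/2\quad(j\le k+\log n),\qquad\tr\theta(H')\le CM^{3/2}\le M^2,\label{rig}\\
\eta_0^2\|Ge_i\|^2=\theta(H')_{ii}\le M^3/n,\qquad\max_{i,j}|G_{ij}-m_{sc}(z)1_{\{i=j\}}|=o(1).\label{loc}
\end{gather}
Write $H=H'+V+R+S$. Here $R=n^{-1/2}(Y_{ij})-H'$, so $\|R\|\le Cn^{-0.97}$. The matrix $S$ has entries $n^{-1/2}(X_{ij}-Y_{ij})$ at the large entries, and $V$ has these entries at the other marked pairs. Both vanish elsewhere.

\textbf{Part II: the marked pairs.} Let $I$ be the set of indices belonging to marked pairs, and let $\Pi$ be the coordinate projection onto $I$. Let $A_i=\{j:|G_{ij}|>n^{-0.1}\}$. By (\ref{loc}), $|A_i|\le n^{0.6}$. A binomial rv with mean $b$ is at least $j$ with probability at most $b^j/j!$. Condition on $(Y_{ij})$. The expected number of marked pairs is at most $n^{0.04}$ in total, $n^{-0.96}$ in a given row, and $n^{-0.36}$ among the pairs meeting a given $A_i$. Also $E\nu\le C\varepsilon_n\le1$. Hence, outside an event of probability $O(n^{-35})$,
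\[
|I|\le n^{0.05},\qquad\max_i|A_i\cap I|\le200,\qquad\nu\le\log n,
\]
and no row has more than $40$ marked entries. Let $\cG$ be the event where these bounds and those of Part I hold.

On $\cG$ we have $\|V\|\le40(10^{-2}+n^{-0.01})\le1/2$. Every row and column of $\Pi(G-m_{sc}(z))\Pi$ has absolute sum at most $201\cdot o(1)+n^{-0.05}$. Since $|m_{sc}|\le1$, we get $\|\Pi G\Pi\|\le3/2$.

\textbf{Part III: adding $V$ and $R$.} For $0\le s\le1$ let $G_s=(H'+sV-z)^{-1}$. The resolvent identity gives $G_s\Pi(1+sV\Pi G\Pi)=G\Pi$. Therefore
\begin{equation}\label{HS}
\eta_0^2\|G_s\Pi\|_{HS}^2\le16\,\eta_0^2\|G\Pi\|_{HS}^2\le16M^3n^{-0.95}.
\end{equation}
Put $x_j(s)=w_j(H'+sV)/M$. For almost every $s$, the derivative of $\lambda_j(H'+sV)$ is $y_j^\top Vy_j$, where $(y_j)$ is an orthonormal eigenbasis of $H'+sV$. So by (\ref{HS}),
\[
\sum_j\Big|\frac d{ds}\arctan x_j(s)\Big|\le\eta_0\sum_j\frac{\|\Pi y_j\|^2}{|\lambda_j(H'+sV)-z|^2}=\eta_0\|G_s\Pi\|_{HS}^2\le n^{-1/4}.
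\]
Now $\theta(\lambda_j(H'+sV))=\cos^2(\arctan x_j(s))$. With (\ref{rig}) we find that $\tr\theta(H'+V)\le M^2+1$, and that $|x_j(1)-x_j(0)|\le2n^{-1/4}$ for $j\le k+\log n$. Further, $G_1e_i=Ge_i-G_1\Pi V\Pi Ge_i$ and $\|\Pi Ge_i\|\le2|I|^{1/2}$. So $\eta_0^2\|G_1e_i\|^2\le CM^3n^{-0.9}$.

Let $H^\circ=H'+V+R$. Its resolvent at $z$ is $(1+G_1R)^{-1}G_1$, and $\|G_1R\|\le\|R\|/\eta_0\le1/2$. Thus passing from $H'+V$ to $H^\circ$ at most doubles the norm of each column of the resolvent, and moves each eigenvalue by at most $\|R\|$. We conclude that
\begin{gather*}
\|H^\circ\|\le3,\qquad\tr\theta(H^\circ)\le8M^2,\qquad\max_i\theta(H^\circ)_{ii}\le n^{-3/4},\\
|w_j(H^\circ)-w_j(H')|\le n^{-1/5}\quad(j\le k+\log n).
\end{gather*}
If $\nu=0$ then $H=H^\circ$, which proves (c).

\textbf{Part IV: adding $S$.} We have $\|S\|\le L$, and $S$ has at most $\nu$ positive and at most $\nu$ negative eigenvalues. By Weyl's inequalities, $W_n\ge w_{k+\nu}(H^\circ)$, and $W_n\le w_{k-\nu}(H^\circ)$ if $\nu<k$. This proves (a).

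For the same reason the eigenvalue counting functions of $H$ and $H^\circ$ differ by at most $\nu$. Each $\theta_{u,\eta}$ has total variation $2$, so
\[
\tr\theta_{u,\eta}(H)\le\tr\theta_{u,\eta}(H^\circ)+2\log n .
\]
The spectrum of $H^\circ$ lies in $(-\infty,2+\eta_0]$. On this half-line $\theta_{u,\eta_0}\le2\theta$ for $u\ge2$, and $\theta_{u,n^{-1/2}}\le1/n$ for $u\ge4$. This proves (b).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{tv}}]
Let $\cG_0=\cG\cap\{\nu=0\}$, so that $P(\cG_0^c)\le C\varepsilon_n+n^{-30}$. Use Lemma \ref{ibp}(i) with $u=2$, $\eta=\eta_0$ and $K=M^3$. By Lemma \ref{structure}, on $\cG_0$ we have $\Gamma=\vartheta(W_n)$, where $\vartheta(w)=(1+w^2/M^2)^{-1}$. After rescaling, (\ref{ibp1}) gives
\begin{equation}\label{ibp2}
|E\,\vartheta(W_n)\psi(W_n)|\le CM^2\sup_x\Big|\int_{-\infty}^x\psi\Big|+C(\varepsilon_n+n^{-1/4})\sup|\psi|.
\end{equation}
Let $B\subset[-M,M]$ be a Borel set. Put $\xi=1_B/\vartheta$, so that $0\le\xi\le2$, and for $0<s<1$ put $\xi_s(w)=s^{-1}\int_w^{w+s}\xi$. The function $\psi=\xi-\xi_s$ satisfies $|\psi|\le2$ and $|\int_{-\infty}^x\psi|\le s$. By (\ref{ibp2}),
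\[
|P(W_n\in B)-E(\vartheta\xi_s)(W_n)|\le C(M^2s+\varepsilon_n+n^{-1/4}).
\]
The function $\vartheta\xi_s$ has Lipschitz constant at most $C/s$ and total variation at most $CM/s$. By Lemma \ref{structure}(c) and (\ref{kolm}),
\[
|E(\vartheta\xi_s)(W_n)-E(\vartheta\xi_s)(\widetilde W_n)|\le C(\varepsilon_n+Mn^{-c_1}/s).
\]
The $\tilde g_n$ are unimodal and uniformly bounded, so $\vartheta\tilde g_n$ has total variation at most $C$. Integrating by parts,
\[
|P(\widetilde W_n\in B)-E(\vartheta\xi_s)(\widetilde W_n)|=\Big|\int\vartheta\tilde g_n\psi\Big|\le Cs .
\]
Take $s=n^{-c_1/2}$ and add the three bounds. Finally, $P(|W_n|>M)\le P(\cG_0^c)$ and $P(|\widetilde W_n|>M)\le Ce^{-cM}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{ent}}]
By Lemmata \ref{tv} and \ref{limit}, $g_n\to g$ in $L^1$.

\textbf{Part I: moments.} Let $\cG_1=\cG\cap\{\nu\ge1\}$. On $\cG_0$ we have $|W_n|\le M$. By (\ref{kolm}) and Lemma \ref{limit}, $P(\cG_0,|W_n|>x)\le Ce^{-cx}+2n^{-c_1}$. Hence $E(W_n^4;\cG_0)\le C$.

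By (\ref{LY}), $E|X|^{7/2}<\infty$. Since $|W_n|\le n^{2/3}(2+\|H\|_{HS})$, the $L^{7/2}$ norm of $W_n$ is at most $Cn^{7/6}$. H\"older's inequality gives $E(|W_n|^3;\cG^c)\le Cn^{7/2-30/7}\to0$. Therefore, for every continuous $\ell$ with $|\ell(x)|\le C(1+|x|^3)$,
\begin{equation}\label{mom1}
E\big(\ell(W_n);\cG_1^c\big)\to\int\ell g .
\end{equation}
On $\cG_1$, which has probability at most $C\varepsilon_n$, Lemma \ref{structure}(a) gives
\begin{equation}\label{mom2}
-M\le W_n\le M+n^{2/3}(1+L)1_{\{\nu\ge k\}} .
\end{equation}
Write $L=\sum_{i\le j}L_{ij}$, where $L_{ij}=2|X_{ij}|/\sqrt n$ if $X_{ij}$ is large and $L_{ij}=0$ otherwise. Integrating the tail shows that $E\nu$, $\sum EL_{ij}$ and $\sum EL_{ij}^2$ are at most $C\varepsilon_n$. In particular $P(\nu\ge j)\le(C\varepsilon_n)^j$. By independence,
\[
E(L^2;\nu\ge k)\le C\varepsilon_nP(\nu\ge k-1)+C\varepsilon_n^2P(\nu\ge k-2),
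\]
and so
\begin{equation}\label{mom3}
E\big((1+L)^2;\nu\ge k\big)\le C\varepsilon_n^k .
\end{equation}

\textbf{Part II: the upper bound.} Let $\pi(x)=\frac12(1+|x|)^{-2}$. Then
\[
h(g_n)=-D(g_n\|\pi)+\log2+2E\log(1+|W_n|),
\]
and likewise for $g$. By lower semicontinuity, $D(g_n\|\pi)\ge D(g\|\pi)-o(1)$. By (\ref{mom1})--(\ref{mom3}),
\[
E\log(1+|W_n|)\le E\log(1+|W^{(k)}|)+C\varepsilon_n\log M+C\varepsilon_n^k\log n+o(1).
\]
This proves the upper bound.

\textbf{Part III: large values of $g_n$.} Let $\cE=\cG\cap\{L\le M\}$, so that $P(\cE^c)\le C/M$. Use Lemma \ref{ibp}(ii) with $K=M^3$, $u_0=2$ and $\eta=\eta_0$. As $W_n\ge-M$ on $\cE$, for every Borel set $B$ we have
\[
P(W_n\in B)\le CM^{15}(|B|+n^{-1/4})+C/M .
\]
The set $\{g_n>M^{16}\}$ has measure at most $M^{-16}$. Thus $P(g_n(W_n)>M^{16})\le C/M$.

Fix a constant $K_0\ge1$ with $\tilde g_n\le K_0/2$ and $g\le K_0$. Then $P(g_n(W_n)>K_0)\le2\int|g_n-\tilde g_n|$. By Lemmata \ref{crude} and \ref{tv},
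\begin{align}
\int g_n\log_+\frac{g_n}{K_0}&\le16\log M\cdot P(g_n(W_n)>K_0)+\frac{C\log n}{M}+E\log_+\frac{g_n(W_n)}{n^6}\nonumber\\
&\le C\varepsilon_n(\log\log n)^2+o(1).\label{plus}
\end{align}

\textbf{Part IV: the lower bound.} Use Lemma \ref{ibp}(ii) again, now with $u_0=4$ and $\eta=n^{-1/2}$. For Borel sets $B\subset[3n^{2/3},\infty)$ it gives
\[
P(W_n\in B)\le CM^{15}(n^{-1/6}|B|+n^{-1/4})+C/M .
\]
Apply this to the part of the half-line where $g_n>n^{-1/12}$, which has measure at most $n^{1/12}$. The whole half-line has probability $q_n$, so
\begin{equation}\label{gain}
\int_{3n^{2/3}}^\infty g_n\log_+\frac{K_0}{g_n}\ge\frac1{12}\Big(q_n-\frac CM\Big)\log n .
\end{equation}
By Fatou's lemma,
\begin{equation}\label{fatou}
\liminf_{n\to\infty}\int_{-\infty}^{3n^{2/3}}g_n\log_+\frac{K_0}{g_n}\ge\int g\log\frac{K_0}g=h(g)+\log K_0 .
\end{equation}
Since $h(g_n)+\log K_0=\int g_n\log_+(K_0/g_n)-\int g_n\log_+(g_n/K_0)$, the lower bound follows from (\ref{plus})--(\ref{fatou}).
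\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
As $\bar F$ is monotone, each of the three tail conditions need only be checked along $x=6\sqrt n$.

\textbf{Case (i).} Condition (\ref{LY}) implies $L^1$ convergence by Lemmata \ref{tv} and \ref{limit}. This implies convergence in distribution, which implies $q_n\to0$. By Lemma \ref{outlier}, $q_n\to0$ implies $n^2\bar F(6\sqrt n)\to0$, which is (\ref{LY}).

\textbf{Case (ii).} If $x^4(\log x)^{1/k}\bar F(x)\to0$, then $\varepsilon_n=o((\log n)^{-1/k})$. Sufficiency follows from Case (i) and Lemma \ref{ent}.

For necessity, put $b(x)=x^4\bar F(x)$. By Case (i) we may assume $b(x)\to0$. Suppose that, for some $\kappa>0$, we have $b(y)\ge\kappa(\log y)^{-1/k}$ for arbitrarily large $y$. We must choose $n$ so that the error $r_n$ in Lemma \ref{ent} is negligible.

Start at such a point $x=y$. As long as there is $x'\ge x/1000$ with $b(x')>2b(x)$, replace $x$ by $x'$. Since $b$ is bounded, this stops after $O(\log\log y)$ steps, at a point $x\ge\sqrt y$. At this point
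\[
b(x)\ge\kappa(2\log x)^{-1/k},\qquad\sup_{x'\ge x/1000}b(x')\le2b(x).
\]
Take $n=\lfloor x^2/36\rfloor$. Then $\varepsilon_n\le2b(x)$, and $q_n\ge c\,b(x)^k$ by Lemma \ref{outlier}. Lemma \ref{ent} gives
\[
h(g_n)-h(g)\ge b(x)^k\log n\,\Big(c-\frac{C(\log\log n)^2}{b(x)^{k-1}\log n}\Big)-o(1).
\]
Here $b(x)^k\log n\ge\kappa^k/2$, and $b(x)^{k-1}\log n$ is at least a constant multiple of $(\log n)^{1/k}$. Hence $\limsup_nh(g_n)>h(g)$.

\textbf{Case (iii).} If $x^{4+2/k}\bar F(x)\to0$, then $n\varepsilon_n^k\to0$. By Lemma \ref{limit}, (\ref{mom2}) and (\ref{mom3}),
\[
E\big(|\log g(W_n)|;\cG_1\big)\le CM^3\varepsilon_n+Cn\varepsilon_n^k\to0 .
\]
With (\ref{mom1}) for $\ell=-\log g$, this gives $-E\log g(W_n)\to h(g)$. By Case (ii),
\[
D(g_n\|g)=-h(g_n)-E\log g(W_n)\to0 .
\]

For necessity, recall that $D(g_n\|g)\ge\int\ell g_n-\log\int e^\ell g$ for bounded $\ell$. Take $\ell=n$ on $[3n^{2/3},\infty)$ and $\ell=0$ elsewhere. Since $W^{(k)}\le W^{(1)}$, Theorem \ref{RRV} gives $P(W^{(k)}\ge3n^{2/3})\le e^{-2n}$. So
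\begin{equation}\label{Dlow}
D(g_n\|g)\ge nq_n-e^{-n}.
\end{equation}
If the left side tends to $0$, Lemma \ref{outlier} gives $n(n^2\bar F(6\sqrt n))^k\to0$. This is the condition $x^{4+2/k}\bar F(x)\to0$.
\end{proof}

\appendix
\section{}

Let $m_{sc}$ be the Stieltjes transform of the semicircle law on $[-2,2]$; it satisfies $|m_{sc}|\le1$. Let $\gamma_j\in[-2,2]$ be the point with semicircle mass $(j-1)/n$ to its right. Then $2-\gamma_j$ is comparable to $((j-1)/n)^{2/3}$.

\begin{thm}[Lemma 3.1, Theorems 3.6 and 3.7, Remark 3.4, Lee and Yin (2014)]\label{LeeYin}
Let $H'=(h_{ij})$ be real symmetric, with independent entries for $i\le j$ of mean $0$ and variance $1/n$. Suppose that $E|h_{ij}|^3\le Cn^{-3/2}$, $Eh_{ij}^4\le Cn^{-2}\log n$, and $|h_{ij}|\le n^{-a}$ for a fixed $a>0$. Put $\varphi=(\log n)^{\log\log n}$. With probability at least $1-n^Ce^{-c\varphi}$:
\begin{itemize}
\item[(i)] $|\lambda_j(H')-\gamma_j|\le\varphi^Cn^{-2/3}$ for all $j$;
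\item[(ii)] the squared coordinates of the unit eigenvectors are at most $\varphi^C/n$;
\item[(iii)] for $z=2+\mathrm i\eta$ with $\varphi^C/n<\eta\le1$, all entries of $(H'-z)^{-1}-m_{sc}(z)$ have modulus at most $\varphi^C(n^{-a}+(n\eta)^{-1/2})$.
\end{itemize}
Moreover:
\begin{itemize}
\item[(iv)] for fixed $k$ there is $\delta>0$ such that, for large $n$ and all $s$,
\[
P(\widetilde W_n\le s-n^{-\delta})-n^{-\delta}\le P(w_k(H')\le s)\le P(\widetilde W_n\le s+n^{-\delta})+n^{-\delta}.
\]
\end{itemize}
\end{thm}

Part (iv) is their Theorem 3.7 for $k=1$. Its extension to every fixed $k$ is stated in their Remark 3.4.

\begin{thm}[Theorems 1.1 and 1.3, Ram\'irez et al.\ (2011)]\label{RRV}
The rvs $-W^{(1)}\le-W^{(2)}\le\cdots$ are distributed as the eigenvalues of $-d^2/dx^2+x+2b'(x)$ on $(0,\infty)$ with Dirichlet boundary condition, where $b$ is a standard Brownian motion. As $a\to\infty$,
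\[
\log P(W^{(1)}>a)\sim-\tfrac23a^{3/2},\qquad\log P(W^{(1)}<-a)\sim-\tfrac1{24}a^3 .
\]
\end{thm}

\begin{thm}\label{logc}
\emph{(i) (Theorem 7 and Corollary 5, Baslingker et al.\ (2024))} The pdfs $\tilde g_n$ and $g$ exist and are log-concave.

\emph{(ii) (Lemma 1 and Proposition 2, Cule and Samworth (2010))} A log-concave pdf $p$ satisfies $p(x)\le Ae^{-a|x|}$ for some $A,a>0$. If log-concave pdfs $p_n$ converge weakly to $p$ and $p$ is continuous, then $\sup_xe^{a'|x|}|p_n(x)-p(x)|\to0$ for all $a'<a$.
\end{thm}

\begin{lem}\label{limit}
The pdf $g$ is positive and continuous, and
\[
|\log g(x)|\le C(1+x_+^{3/2}+x_-^3).
\]
Also $\tilde g_n(x)\le Ce^{-c|x|}$ for large $n$, and $\tilde g_n\to g$ in $L^1$.
\end{lem}

\begin{proof}
Let $\zeta$ be smooth and supported in $(0,1)$, with $\int\zeta^2=1$. For large $a$ put $\zeta_j(x)=a^{1/4}\zeta(\sqrt a\,x-j+1)$, $1\le j\le k$. These functions have unit norm and disjoint supports. At $\zeta_j$, the quadratic form of the operator in Theorem \ref{RRV} equals
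\[
a\int(\zeta')^2+O(a^{-1/2})+2\int\zeta_j^2\,db .
\]
The last terms are independent centred normal rvs with variance $4\sqrt a\int\zeta^4$. So all $k$ values are below $-a$ with probability at least $e^{-Ca^{3/2}}$. By the min-max principle, $P(W^{(k)}>a)\ge e^{-Ca^{3/2}}$. On the other hand $P(W^{(k)}>a^2)\le P(W^{(1)}>a^2)\le e^{-ca^3}$. Since $g$ is unimodal, $a^2g(a)\ge\frac12e^{-Ca^{3/2}}$ for large $a$.

Similarly $P(W^{(k)}<-a)\ge P(W^{(1)}<-a)\ge e^{-a^3}$, while $P(W^{(k)}<-a^4)\le Ce^{-ca^4}$ by Theorem \ref{logc}. So $a^4g(-a)\ge\frac12e^{-a^3}$ for large $a$. Thus the concave function $\log g$ is finite everywhere, hence continuous, and obeys the stated bound. The rest follows from Theorem \ref{logc}(ii).
\end{proof}

\begin{lem}\label{Omega}
We have $E\|T\|\le C\sqrt n$. There is an event $\Omega$, independent of the diagonal of $H$ and with $P(\Omega^c)\le n^{-3}$, on which $\|T\|\le C\sqrt n$ and
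\[
\sum_{i\notin A}v_i^2\ge\frac c{(1+\|H\|)^2}\qquad\text{whenever }|A|\le m=\lfloor n^{9/10}\rfloor .
\]
\end{lem}

\begin{proof}
The entries of $T$ are bounded by $1$, and those above the diagonal are independent and centred. Hoeffding's inequality on a $1/4$-net of the unit sphere gives $P(\|T\|>C\sqrt n)\le e^{-n}$. Since $\|T\|\le n$, the bound on $E\|T\|$ follows.

It is enough to treat $|A|=m$. Fix such a set, a unit vector $y\in\Real^A$ and $i\notin A$. The rv $\sum_{j\in A}\beta_{ij}U_{ij}y_j$ has second moment $\rho/3$ and fourth moment at most $3$. It is symmetric given the $\beta$'s and $Z$'s. So the Paley--Zygmund inequality gives $P(|\sum_{j\in A}X_{ij}y_j|\ge c)\ge c$. These sums are independent for different $i\notin A$. Hence the block $H_{A^cA}$ satisfies $P(\|H_{A^cA}y\|\le2c_2)\le e^{-cn}$ for a constant $c_2>0$.

There are at most $n^m$ sets $A$, and each unit sphere has an $n^{-4}$-net of at most $(3n^4)^m$ points. The total number of points is $e^{o(n)}$. By Markov's inequality, the off-diagonal part of $H$ has Hilbert--Schmidt norm at most $n^3$ with probability at least $1-n^{-5}$. So with probability at least $1-n^{-3}$ we have $\|T\|\le C\sqrt n$ and $\|H_{A^cA}y\|\ge c_2\|y\|$ for all $A$ and $y$. Call this event $\Omega$.

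The eigenvalue equation gives $H_{A^cA}v_A=(\lambda_k-H_{A^cA^c})v_{A^c}$. On $\Omega$ it follows that $c_2\|v_A\|\le2\|H\|\,\|v_{A^c}\|$. Since $\|v_A\|+\|v_{A^c}\|\ge1$, the claim follows.
\end{proof}

\begin{lem}\label{outlier}
For large $n$, $q_n\ge c\min\{1,n^2\bar F(6\sqrt n)\}^k$.
\end{lem}

\begin{proof}
Take $k$ disjoint blocks of $\lfloor n/k\rfloor$ indices. Independently, each block contains a pair $i<j$ with $|X_{ij}|>6\sqrt n$ with probability at least $c\min\{1,n^2\bar F(6\sqrt n)\}$. If all blocks do, select the first such pair in each, and consider the principal submatrix of $H$ on these $2k$ indices. The selected entries alone form a matrix with $k$ eigenvalues above $6$. The remaining entries are diagonal or join different blocks, so they are independent of the selection. They form a matrix of norm at most $1$ with probability at least $1-4k^2/n$. Weyl's inequality and Cauchy interlacing then give $\lambda_k\ge5$.
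\end{proof}

\begin{thebibliography}{99}
\bibitem{BC} Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22, 2442--2485.
\bibitem{Ba} Barron, A. R. (1986). Entropy and the central limit theorem. \emph{Ann. Probab.} 14, 336--342.
\bibitem{BKM} Baslingker, J., Krishnapur, M. and Madiman, M. (2024). Log-concavity in one-dimensional Coulomb gases and related ensembles. arXiv:2412.15116.
\bibitem{CDR} Cardone, M., Dytso, A. and Rush, C. (2022). Entropic CLT for order statistics. arXiv:2205.04621.
\bibitem{CS} Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electron. J. Stat.} 4, 254--270.
\bibitem{dHR} de Haan, L. and Resnick, S. I. (1982). Local limit theorems for sample extremes. \emph{Ann. Probab.} 10, 396--413.
\bibitem{EYY} Erd\H os, L., Yau, H.-T. and Yin, J. (2012). Rigidity of eigenvalues of generalized Wigner matrices. \emph{Adv. Math.} 229, 1435--1515.
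\bibitem{Jo} Johnson, O. (2020). Information-theoretic convergence of extreme values to the Gumbel distribution. arXiv:2007.03569.
\bibitem{LYin} Lee, J. O. and Yin, J. (2014). A necessary and sufficient condition for edge universality of Wigner matrices. \emph{Duke Math. J.} 163, 117--173. Numbering as in arXiv:1206.2251.
\bibitem{MS} Maltsev, A. and Schlein, B. (2011). A Wegner estimate for Wigner matrices. arXiv:1103.1473.
\bibitem{RRVi} Ram\'irez, J. A., Rider, B. and Vir\'ag, B. (2011). Beta ensembles, stochastic Airy spectrum, and a diffusion. \emph{J. Amer. Math. Soc.} 24, 919--944.
\bibitem{RS} Ravi, S. and Saeb, A. (2014). On convergence of entropy of distribution functions in the max domain of attraction of max stable laws. arXiv:1402.0277.
\bibitem{RV} Rudelson, M. and Vershynin, R. (2008). The Littlewood--Offord problem and invertibility of random matrices. \emph{Adv. Math.} 218, 600--633.
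\bibitem{Sa} Saeb, A. (2024). On the convergence of entropy for $K^{th}$ extreme. arXiv:2407.11264.
\bibitem{SX} Schnelli, K. and Xu, Y. (2022). Convergence rate to the Tracy--Widom laws for the largest eigenvalue of Wigner matrices. \emph{Comm. Math. Phys.} 393. arXiv:2102.04330.
\bibitem{So} Soshnikov, A. (1999). Universality at the edge of the spectrum in Wigner random matrices. \emph{Comm. Math. Phys.} 207, 697--733.
\bibitem{TW} Tracy, C. A. and Widom, H. (1996). On orthogonal and symplectic matrix ensembles. \emph{Comm. Math. Phys.} 177, 727--754.
\end{thebibliography}

\end{document}
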